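\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Limits of Periodic Impulsive Stabilization of\\ Fractional-Order Projection Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent{\bf Abstract}.
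We study how far impulses can replace the contraction hypothesis in the stability criteria of Li, Wu and Huang for fractional-order projection neural networks. The Caputo derivative has order $\alpha\in(0,1)$ and a fixed lower terminal, and jumps $-\sigma(x-x^*)$ with a constant matrix $\sigma$ occur with period $h$. For small $h$, resetting the state to $x^*$ gives global Mittag-Leffler stability. For large $h$, we consider equilibria at which the projection is locally affine and the linearization has an unstable eigenvalue. We prove that no matrix $\sigma$ gives stability once $h$ is large, unless $\alpha=p/q$ is rational and every unstable eigenvalue is a vertex of a regular $q$-gon of eigenvalues centred at $0$. The exception does occur: at every rational order, some unstable network can be stabilized for all $h$ outside a discrete set. For $\alpha=1/q$ and diagonalizable hyperbolic linearizations, the polygon condition, counted with multiplicity, is necessary and sufficient for local stabilization at every period. When the linearization is a positive multiple of the identity, we find the critical period exactly. Two examples with box constraints illustrate the results.

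\noindent\hrulefill

\section{Introduction}

Fractional derivatives describe systems whose evolution depends on their whole past \cite{IP,GKMR}. Projection neural networks are dynamical systems whose equilibria solve a variational inequality. Li, Wu and Huang \cite{LWH} combined these two features with impulses. Their stability criteria concern the model
\begin{equation}\label{model}
\left\{\begin{array}{l}
{}_0^CD_t^\alpha x(t)=-x(t)+P_K\big(x(t)-\rho Ax(t)-\rho b\big),\quad t\ne t_k,\\[2pt]
x(t_k^+)-x(t_k)=-\sigma\big(x(t_k)-x^*\big),\qquad x(0)=x_0,
\end{array}\right.
\end{equation}
where $x^*$ is an equilibrium and $\sigma$ is a constant matrix. Theorems 4.1 and 4.2 of \cite{LWH} both require
$$-2Q+\rho_1^{-1}Q^2+\rho_1(I-\rho A)^T(I-\rho A)<0$$
for some $Q>0$ and $\rho_1>0$. Since $2Q-\rho_1^{-1}Q^2\le\rho_1I$, this forces $\|I-\rho A\|<1$. The impulses are only required not to increase $(x-x^*)^TQ(x-x^*)$, and nothing is gained when they decrease it. The natural improvement is therefore to let strong impulses compensate for an unstable flow. At order one this is possible however rare the impulses are, because $\sigma=I$ places the state at $x^*$ for good. The same is true if the Caputo derivative is restarted at each impulse. In \eqref{model}, however, the memory survives the jump and drives the state away again.

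Several authors have given sufficient conditions for related systems. Wu and Hei \cite{WH} and Stamova \cite{St} studied Mittag-Leffler stability of impulsive fractional equations by Lyapunov methods. Yu and Zhu \cite{YZ} considered stabilization by event-triggered impulses. Yin \cite{Yin} obtained a Halanay inequality with a fixed lower terminal that allows growth between intervals of intermittent control. Nakagawa \cite{Na} computed the response of stable fractional relaxation to a prescribed periodic train of pulses. For stabilization by periodic impulses at order one, see Qin, Wang and Yu \cite{QWY}. We know of no earlier result that excludes all impulse matrices for an unstable fractional network, or that identifies the networks for which such an exclusion fails.

We obtain such results for $t_k=kh$ at equilibria where the projection is locally affine, and the answer depends on the arithmetic of $\alpha$. If $\alpha$ is irrational and the linearization has an unstable eigenvalue, then all sufficiently long periods are impossible, whatever $\sigma$ is. For rational $\alpha$ the same holds unless the spectrum contains certain regular polygons. The reason is that, for long periods, the memory tails of the modes converge after rescaling to polylogarithms of non-integer order. These are algebraically independent, so no choice of $\sigma$ can make them cancel. A regular polygon of eigenvalues produces an exact cancellation, and hence an observable with no memory tail.

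The paper is arranged as follows. Section 2 describes the model and its characteristic function. Section 3 proves the impossibility theorem. Section 4 treats short periods, the exceptional spectra, and the exact critical period for scalar linearizations. Section 5 contains two examples, and Section 6 concludes.

\section{Preliminaries}

Throughout, $0<\alpha<1$, $\omega=e^{2\pi i\alpha}$, complex powers are principal, and fractions $p/q$ are in lowest terms. We write
$$E_\alpha(z)=\sum_{k\ge0}\frac{z^k}{\Gamma(1+\alpha k)},\qquad \Li_s(z)=\sum_{k\ge1}\frac{z^k}{k^{s}},\qquad
I^\alpha g(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}g(s)\,ds .$$

\begin{lemma}\label{ML}\cite{IP,GKMR}
(i) Let $\lambda_0\neq0$. Put $\epsilon=1$ if $|\arg\lambda_0|\le\alpha\pi/2$, and $\epsilon=0$ otherwise. For every $N$, as $t\to\infty$,
$$E_\alpha(\lambda t^\alpha)=\frac{\epsilon}{\alpha}\exp(\lambda^{1/\alpha}t)-\sum_{m=1}^N\frac{\lambda^{-m}t^{-\alpha m}}{\Gamma(1-\alpha m)}+O(t^{-\alpha(N+1)}),$$
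uniformly for complex $\lambda$ near $\lambda_0$. By Cauchy's estimates, the expansion may be differentiated in $\lambda$.

(ii) For $t\ge0$,
$$E_\alpha(t^\alpha)=\frac{e^t}{\alpha}-\int_0^\infty e^{-rt}\,d\nu(r),\qquad
d\nu(r)=\frac{\sin\pi\alpha}{\pi}\,\frac{r^{\alpha-1}\,dr}{r^{2\alpha}-2r^\alpha\cos\pi\alpha+1}.$$
In particular, $\nu$ has mass $1/\alpha-1$.
\end{lemma}

\begin{lemma}\label{Lind}\cite[\S1.11]{Erd}
For real $s\notin\Z$, the function $\Li_s(e^{-w})-\Gamma(1-s)w^{s-1}$ extends holomorphically from $\{\re w>0,\ |w|<2\pi\}$ to $\{|w|<2\pi\}$.
\end{lemma}

\begin{lemma}\label{FO}\cite{FO}
Let $g$ be holomorphic in $\{|z|<1+\varepsilon,\ z\ne1,\ |\arg(1-z)|<\varphi\}$, where $\varepsilon>0$ and $\varphi>\pi/2$. If $g(z)=O(|1-z|^\gamma)$ there as $z\to1$, then the $k$-th Taylor coefficient of $g$ is $O(k^{-1-\gamma})$.
\end{lemma}

Let $K\subset\R^n$ be nonempty, closed and convex, with projection $P_K$. Let $\rho>0$, $b\in\R^n$ and $A,\sigma\in\R^{n\times n}$. Suppose that $x^*=P_K(\xi)$, where $\xi=x^*-\rho Ax^*-\rho b$. Since stability concerns $t\to\infty$, we let the impulses continue indefinitely and take $t_k=kh$ for $k\ge1$. With $y=x-x^*$, a solution of \eqref{model} means a piecewise continuous solution of
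\begin{equation}\label{int}
y(t)=y_0-\sum_{0<kh<t}\sigma y(kh)+I^\alpha[f(y)](t),\qquad
f(y)=-y+P_K\big(\xi+(I-\rho A)y\big)-x^* .
\end{equation}
This is equation (3.1) of \cite{LWH}, and it goes back to Fe\v ckan, Zhou and Wang \cite{FZW}. Webb \cite{Webb} gives a critical discussion of that formulation; we take \eqref{int} as the definition. The map $f$ is Lipschitz with constant $1+\|I-\rho A\|$, so \eqref{int} has a unique global solution, constructed interval by interval.

\begin{definition}
The point $x^*$ is \emph{stable} if $\sup_t\|y(t)\|\to0$ as $y_0\to0$. It is \emph{Mittag-Leffler stable} if there are $C,\beta>0$ such that $\|y(t)\|\le C\|y_0\|E_\alpha(-t^\alpha)^\beta$ for all $t\ge0$ and all small $y_0$. It is \emph{globally} Mittag-Leffler stable if this holds for all $y_0$.
\end{definition}

Recall that $E_\alpha(-t^\alpha)$ is comparable to $(1+t)^{-\alpha}$. Except in Theorem \ref{short}, we use the following hypothesis.

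\medskip
$[H]$: $P_K$ is affine near $\xi$, with linear part $\Pi$.
\medskip

\noindent It holds for every $K$ if $x^*$ is an interior point, and then $\Pi=I$. It also holds for polyhedral $K$ under strict complementarity, that is, when $\xi-x^*$ is in the relative interior of the normal cone at $x^*$. Under $[H]$, we have $f(y)=By$ near $0$, where
$$B=-I+\Pi(I-\rho A).$$
With $E(t)=E_\alpha(Bt^\alpha)$, the linearized equation is equivalent to
\begin{equation}\label{lin}
y(t)=E(t)y_0-\sum_{0<kh<t}E(t-kh)\,\sigma y(kh).
\end{equation}
Solutions that stay small solve both \eqref{int} and \eqref{lin}. Hence an unbounded solution of \eqref{lin} shows that $x^*$ is not stable. Conversely, $x^*$ is Mittag-Leffler stable if all solutions of \eqref{lin} satisfy
\begin{equation}\label{decay}
\|y(t)\|\le C(1+t)^{-\alpha}\|y_0\| ,
\end{equation}
and globally so if in addition $K$ is an affine subspace.

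\begin{definition}
Following Matignon's criterion \cite{Mat}, we call $\lambda\ne0$ \emph{unstable} if $|\arg\lambda|<\alpha\pi/2$. A matrix is \emph{hyperbolic} if it is invertible and has no eigenvalue with $|\arg\lambda|=\alpha\pi/2$. Let $m(\lambda)\ge0$ be the algebraic multiplicity of $\lambda$ as an eigenvalue of $B$. The \emph{polygon condition} is

\medskip
$[P]$: $m(\omega^j\lambda)\ge m(\lambda)$ for every unstable eigenvalue $\lambda$ of $B$ and every $j\in\Z$.
\end{definition}

We call $\{\omega^j\lambda:j\in\Z\}$ the \emph{orbit} of $\lambda\neq0$. It is infinite if $\alpha$ is irrational, and it is a regular $q$-gon if $\alpha=p/q$. For $q=2$ this means the pair $\pm\lambda$.

We use generating functions, as in the stability theory of discrete Volterra equations \cite{Lub}. Let $W(t)$ be $\exp(tB^{1/\alpha})$ on the spectral subspace of the unstable eigenvalues, and $0$ on the complementary spectral subspace. Put
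\begin{equation}\label{HG}
\begin{gathered}
H(z)=\sum_{k\ge1}E(kh)z^k,\qquad D(z)=I-zW(h),\qquad G=H(I+\sigma H)^{-1},\\
\Delta=\det(I+\sigma H),\qquad \chi=\Delta\det D=\det(D+\sigma HD).
\end{gathered}
\end{equation}
By Lemma \ref{ML}, $E(t)-\alpha^{-1}W(t)$ grows at most polynomially. Hence $H-\alpha^{-1}D^{-1}$, $HD$ and $\chi$ extend holomorphically to $|z|<1$, and $\chi(0)=1$.

\begin{lemma}\label{char}
The solutions of \eqref{lin} satisfy $\sum_{k\ge1}y(kh)z^k=G(z)y_0$. If $\chi(z_0)=0$ and $|z_0|<1$, then some solution satisfies $\limsup_k\|y(kh)\|^{1/k}\ge1/|z_0|$.
\end{lemma}
\begin{proof}
The generating function $Y$ satisfies $Y=Hy_0-H\sigma Y$, which gives the first claim. Note that $I-G\sigma=(I+H\sigma)^{-1}$ and $(I-G\sigma)H=G$. If $G$ were holomorphic near the disc $|z|\le|z_0|$, then so would be
$$(I-G\sigma)D^{-1}=\alpha G-\alpha(I-G\sigma)(H-\alpha^{-1}D^{-1}).$$
The determinant of this matrix is $1/\chi$, a contradiction. So some column of $G$ has radius of convergence at most $|z_0|$.
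\end{proof}

\section{The non-existence of stabilizing impulses for long periods}

In this section we show that $[P]$ is necessary for stabilization at long periods. The first lemma uses a monodromy argument of the kind familiar for polylogarithms of integer order \cite{MPH}.

\begin{lemma}\label{indep}
Let $s_1,\dots,s_d$ be distinct real non-integers, and let $P$ be a nonzero complex polynomial in $d+1$ variables. Then $P(z,\Li_{s_1}(z),\dots,\Li_{s_d}(z))$ does not vanish identically in $|z|<1$.
\end{lemma}
\begin{proof}
Suppose that it does. For $\re w>0$ and $k\ge1$, put
$$\Phi(w)=\big(\Li_{s_l}(e^{-w})\big)_{l\le d},\qquad
v_k(w)=\big((e^{2\pi is_l}-1)\Gamma(1-s_l)(w-2\pi ik)^{s_l-1}\big)_{l\le d}.$$
By Lemma \ref{Lind} and periodicity, continuation along a small circle around $2\pi ik$ changes $\Phi$ into $\Phi+v_k$. It leaves $v_j$ unchanged for $j\ne k$. Induction and the identity theorem give
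\begin{equation}\label{subset}
P\Big(e^{-w},\ \Phi(w)+\sum_{k\in F}v_k(w)\Big)=0\qquad(\re w>0)
\end{equation}
for every finite set $F$ of positive integers.

Fix $w$ such that $P(e^{-w},\cdot)$ is a nonzero polynomial, say of degree $r$. By \eqref{subset}, $r\ge1$. Let $T\ne0$ be the symmetric $r$-linear form of its leading part. Taking an $r$-fold difference in \eqref{subset} gives $T(v_{k_1},\dots,v_{k_r})=0$ whenever $k_1,\dots,k_r$ are distinct. The components of $v_k$ have the distinct orders of magnitude $k^{s_l-1}$, so every tail of the sequence $(v_k)$ spans $\C^d$. We may therefore choose $r$ bases of $\C^d$ from the sequence, with disjoint sets of indices. Hence $T=0$, a contradiction.
\end{proof}

The next lemma separates $E(t)$ into a finite-dimensional part and memory terms of distinct orders. Put
$$n_u=\sum_{\lambda\ \rm unstable}m(\lambda),\qquad \kappa=\sum_{\lambda\ \rm unstable}\ \min_{j\in\Z}m(\omega^j\lambda).$$
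Then $\kappa\le n_u$, with equality exactly when $[P]$ holds.

\begin{lemma}\label{dec}
There are complex matrices $C_1,C_2,M,N_1,\dots,N_d$ and scalar functions $f_1,\dots,f_d$ such that
\begin{equation}\label{decomp}
E(t)=C_1e^{tM}C_2+\sum_{l=1}^df_l(t)N_l\qquad(t>0)
\end{equation}
and the following hold.
\begin{itemize}
\item[(i)] $M$ has exactly $\kappa$ eigenvalues with positive real part, counted with multiplicity.
\item[(ii)] $f_l(t)=g_l(t)+t^{-s_l}(1+o(1))$ as $t\to\infty$. Here $s_1,\dots,s_d$ are distinct real non-integers, and $g_l$ is a finite, possibly empty, linear combination of terms $t^ae^{\mu t}$ with integers $a\ge0$ and $\re\mu>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Step 1. We remove one vertex from every orbit contained in the spectrum of $B$. Such orbits exist only if $\alpha=p/q$. In each of them, choose a vertex $\lambda$ of least multiplicity, and let $X$ be the restriction of $B$ to the generalized eigenspace of $\lambda$. Summing the power series over the roots of unity gives the classical identity
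\begin{equation}\label{roots}
E_\alpha(Xt^\alpha)=q\sum_{k\ge0}\frac{X^{qk}t^{pk}}{(pk)!}-\sum_{j=1}^{q-1}E_\alpha(\omega^jXt^\alpha).
\end{equation}
The first series is a block of $e^{tM_X}$, where $M_X$ is the block companion matrix of $u^{(p)}=X^qu$. The eigenvalues of $M_X$ are the roots of $\mu^p=\lambda^q$, each with multiplicity $m(\lambda)$. The map $\mu\mapsto\mu^\alpha$ sends the roots with $\re\mu>0$ bijectively onto the unstable points of the orbit. So the direct sum of the matrices $M_X$ satisfies (i). All blocks added to $M$ below have their spectrum on the imaginary axis.

Step 2. We treat the other nonzero eigenvalues. Let $\Lambda$ be the set of nonzero eigenvalues with the chosen vertices removed. It contains no orbit. These eigenvalues, and the last sum in \eqref{roots}, contribute to the entries of $E(t)$ functions of the form
$$f_c(t)=\sum_{\lambda\in\Lambda}\sum_{a=0}^{n-1}c_{\lambda,a}\,\partial_\lambda^aE_\alpha(\lambda t^\alpha).$$
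By Lemma \ref{ML}, $f_c$ is the sum of an exponential polynomial with exponents in $\re\mu\ge0$ and a function with the asymptotic expansion
$$-\sum_{m\ge1}\frac{\phi_c(m)}{\Gamma(1-\alpha m)}\,t^{-\alpha m},\qquad
\phi_c(m)=\sum_{\lambda,a}c_{\lambda,a}\,\partial_\lambda^a\lambda^{-m}=\sum_{\lambda\in\Lambda}p_\lambda(m)\lambda^{-m}.$$
The $p_\lambda$ are polynomials. They all vanish only if $c=0$, because $\lambda^m\partial_\lambda^a\lambda^{-m}$ has degree $a$ in $m$.

We claim that the expansion vanishes only if $c=0$. If it vanishes, then $\phi_c(m)=0$ whenever $\alpha m\notin\Z$. Hence $\omega^{-m}\phi_c(m)=\phi_c(m)$ for all $m\ge1$. The sequences $m^a\lambda^{-m}$ are linearly independent, so the finite set $\{\lambda\in\Lambda:p_\lambda\ne0\}$ is invariant under multiplication by $\omega$. As $\Lambda$ contains no orbit, this set is empty, which proves the claim.

Gaussian elimination now gives a basis of the functions $f_c$ whose expansions begin with $t^{-\alpha m_l}$, for distinct $m_l\ge1$. We have $\alpha m_l\notin\Z$, since otherwise $1/\Gamma(1-\alpha m_l)=0$. We subtract from these basis functions their exponential terms with imaginary exponents, and include those terms in $C_1e^{tM}C_2$. What remains satisfies (ii) with $s_l=\alpha m_l>0$.

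Step 3. The eigenvalue $0$ contributes finitely many powers $t^{\alpha a}$ with $a\ge0$. The integer powers are included in $C_1e^{tM}C_2$. The others are further functions $f_l$, with $g_l=0$ and $s_l=-\alpha a<0$.
\end{proof}

\begin{theorem}\label{barrier}
Assume $[H]$, and suppose that $[P]$ fails. Then for every $R>1$ there is $h_0$ with the following property. For every $h\ge h_0$ and every matrix $\sigma$, some solution of \eqref{lin} satisfies
$$\limsup_{k\to\infty}\|y(kh)\|^{1/k}>R .$$
In particular, no $\sigma$ makes $x^*$ stable when $h\ge h_0$.
\end{theorem}
\begin{proof}
By Lemma \ref{char}, it is enough to find a zero of $\chi$ in $|z|<1/R$. Suppose, on the contrary, that there is no such zero along a sequence of pairs $(h,\sigma)$ with $h\to\infty$. We use the decomposition \eqref{decomp}.

Step 1. The rescaled memory terms converge. Define, by meromorphic continuation,
$$u_l(z)=h^{s_l}\Big(g_l(0)+\sum_{k\ge1}f_l(kh)z^k\Big)
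=h^{s_l}\sum_{k\ge0}g_l(kh)z^k+h^{s_l}\sum_{k\ge1}(f_l-g_l)(kh)z^k .$$
The first sum on the right is a rational function whose poles $e^{-\mu h}$ tend to $0$. Outside a disc containing these poles, it equals $-\sum_{k\ge1}g_l(-kh)z^{-k}$. It is therefore exponentially small in $h$, uniformly on compact subsets of $\C\setminus\{0\}$. Also $h^{s_l}(f_l-g_l)(kh)=k^{-s_l}(1+o(1))$ as $h\to\infty$, uniformly in $k\ge1$. Hence
\begin{equation}\label{conv}
u_l\to\Li_{s_l}\quad\text{uniformly on compact subsets of }0<|z|<1 .
\end{equation}

Step 2. We write the determinant as a polynomial in these terms. By \eqref{decomp},
$$H=zC_1e^{hM}(I-ze^{hM})^{-1}C_2+\widetilde H,\qquad \widetilde H=\sum_l\big(h^{-s_l}u_l-g_l(0)\big)N_l .$$
The Schur complement formula gives
$$\Xi:=\Delta\det(I-ze^{hM})=\det\begin{pmatrix}I-ze^{hM}&-C_2\\ z\sigma C_1e^{hM}&I+\sigma\widetilde H\end{pmatrix}=P_{h,\sigma}(z,u_1,\dots,u_d).$$
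Here $P_{h,\sigma}$ is a polynomial whose degree is bounded independently of $h$ and $\sigma$. It is nonzero because $\Xi(0)=1$. Divide it by the largest modulus of its coefficients, and pass to a subsequence along which the normalized polynomials converge to some $P\ne0$. By \eqref{conv}, the normalized functions $\Xi$ converge, locally uniformly in the punctured disc, to
$$F(z)=P\big(z,\Li_{s_1}(z),\dots,\Li_{s_d}(z)\big).$$
This function is holomorphic in the whole unit disc, and $F\not\equiv0$ by Lemma \ref{indep}.

Step 3. We count zeros. Choose $0<r<1/R$ such that $F$ has no zero on $|z|=r$. The winding number of $F$ on this circle is nonnegative, and so is that of $\Xi$ for large $h$. For large $h$, moreover, $\det D$ has exactly $n_u$ zeros inside the circle, and $\det(I-ze^{hM})$ has exactly $\kappa$. Therefore
$$\chi=\Xi\,\frac{\det D}{\det(I-ze^{hM})}$$
has winding number at least $n_u-\kappa\ge1$. So $\chi$ has a zero in $|z|<r$, a contradiction.
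\end{proof}

\begin{corollary}\label{cor}
Assume $[H]$, and let $B$ have an unstable eigenvalue. The conclusion of Theorem \ref{barrier} holds in each of the following cases:
(i) $\alpha$ is irrational; (ii) $\alpha=p/q$ with $q>n$; (iii) $A$ is symmetric and $\alpha\ne1/2$.
\end{corollary}
\begin{proof}
In cases (i) and (ii), an orbit has more than $n$ points. In case (iii), $\Pi$ is symmetric and positive semidefinite, since $P_K$ is the gradient of a convex function. So $B$ has real spectrum, while $\omega$ is not real.
\end{proof}

\section{The Mittag-Leffler stability of the equilibrium point}

In this section we construct stabilizing impulses. We first note that the contraction hypothesis can be dropped when the period is short.

\begin{theorem}\label{short}
Let $K$ be any nonempty closed convex set, and let $L=\|I-\rho A\|$. If $2(1+L)h^\alpha<\Gamma(1+\alpha)$, then $\sigma=I$ makes $x^*$ globally Mittag-Leffler stable.
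\end{theorem}
\begin{proof}
Let $Y_k$ be the supremum of $\|y\|$ on $(kh,(k+1)h]$, and put $a_0=(1+L)h^\alpha/\Gamma(1+\alpha)<1/2$. Then $Y_0\le\|y_0\|/(1-a_0)$. For $k\ge1$ we have $y(kh^+)=0$, so $y(t)=I^\alpha[f(y)](t)-I^\alpha[f(y)](kh)$ on this interval. Integrating the difference of the two kernels gives
$$Y_k\le\sum_{j=0}^ka_jY_{k-j},\qquad a_j=a_0\big(2j^\alpha-(j-1)^\alpha-(j+1)^\alpha\big)\quad(j\ge1).$$
Here $0\le a_j=O(j^{\alpha-2})$ and $\sum_{j\ge0}a_j=2a_0<1$. Fix $0<\gamma<\min\{\alpha,1-\alpha\}$, and put $w_j=(1+\varepsilon j)^\gamma$ with $\varepsilon>0$ so small that $\sum a_jw_j<1$. Since $w_k\le w_jw_{k-j}$, induction gives $w_kY_k\le Y_0$. This is the required bound, with $\beta=\gamma/\alpha$.
\end{proof}

For long periods we need the following lemma. Its second step closes small feedback loops one at a time, in the spirit of Fisher and Fuller \cite{FF}. We write $e_i$ for the coordinate vectors and $\Omega=\{|z|\le1,\ z\ne1\}$.

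\begin{lemma}\label{suff}
Let $B=B_0\oplus0_N$ in some real basis, where $B_0$ is hyperbolic and $N\ge0$. Then $HD$ is holomorphic near every point of $\Omega$, and the block of $H$ belonging to $B_0$ is $O(|1-z|^{\alpha-1})$ as $z\to1$ in $\Omega$.

Suppose that, for some real $\sigma$, the function $G$ is holomorphic near every point of $\Omega$ and is $O(|1-z|^{-\beta})$ as $z\uparrow1$, with $\beta<2$. Then \eqref{decay} holds for some real matrices arbitrarily close to $\sigma$. If $\beta=0$, it holds for $\sigma$ itself.
\end{lemma}
\begin{proof}
Step 1. We describe $H$ near the unit circle. Choose $\varphi\in(\pi/2,\pi)$ such that $s^\alpha I-B_0$ is invertible for $\pi/2\le|\arg s|\le\varphi$. Let $\mathcal C$ consist of the rays $\arg s=\pm\varphi$, oriented upwards. On the block of $B_0$, Laplace inversion gives
$$E(t)=\alpha^{-1}W(t)+\frac1{2\pi i}\int_{\mathcal C}e^{st}s^{\alpha-1}(s^\alpha I-B_0)^{-1}ds\qquad(t>0).$$
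Put $z=e^{-w}$. The contribution of the integral to $H$ is
$$\frac1{2\pi i}\int_{\mathcal C}\frac{s^{\alpha-1}(s^\alpha I-B_0)^{-1}}{e^{w-sh}-1}\,ds .$$
This is holomorphic in $z$ off the spirals $e^{-h\mathcal C}$, which meet the closed unit disc only at $1$. Now replace the part of $\mathcal C$ near $0$ by a small fixed arc passing to the right of $0$. For small $w$ with $|\arg w|<\varphi$, only the pole $s=w/h$ is crossed. Thus, on the block of $B_0$,
\begin{equation}\label{local}
H(e^{-w})=w^{\alpha-1}(w^\alpha I-h^\alpha B_0)^{-1}+(\text{a function holomorphic at }w=0).
\end{equation}
On the zero block, $H=(e^w-1)^{-1}I$. This proves the first assertions.

It also shows that, for every real $\sigma$, the entries of $G$ are quotients of convergent power series in $w$ and $w^\alpha$ with real coefficients. A nonzero quotient of this kind equals $cw^{-\beta}(1+O(|w|^\gamma))$ as $w\to0$ in $|\arg w|<\varphi$, with real $c\ne0$, real $\beta$ and $\gamma>0$. We call $\beta$ its pole order.

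Step 2. We make $G$ bounded. Let $G_{ij}\sim cw^{-\beta}$ be an entry of largest pole order, and suppose that $0<\beta<2$. Replace $\sigma$ by $\sigma+\delta e_je_i^T$, where $\delta c>0$. The entries of the new function $G$ are
\begin{equation}\label{pivot}
\widehat G_{kl}=G_{kl}-G_{kj}\,\frac{\delta G_{il}}{1+\delta G_{ij}} .
\end{equation}
Since $\beta<2$, we have $|\arg(\delta G_{ij})|<\pi$ in a half-disc $\{\re w\ge0,\ 0<|w|<\varepsilon\}$ that does not depend on $|\delta|$. On the rest of $\Omega$, $G_{ij}$ is bounded. Hence $1+\delta G_{ij}$ has no zero in $\Omega$ when $|\delta|$ is small.

The fraction in \eqref{pivot} is bounded at $w=0$. So the largest pole order in each row does not increase. Row $i$ becomes $G_{il}/(1+\delta G_{ij})$, which is bounded. After at most $n$ such steps, $G$ is bounded.

Step 3. We prove the decay. Now $G(z)=G(1)+O(|1-z|^\gamma)$ for some $\gamma\in(0,1)$, in a domain of the type in Lemma \ref{FO}. By Lemmas \ref{FO} and \ref{char}, $y(kh)=O(k^{-1-\gamma})$. Here and below the constants are proportional to $\|y_0\|$.

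Put $J_0=y_0$ and $J_k=-\sigma y(kh)$. By Lemma \ref{ML}, $E(t)=\widetilde W(t)+O((1+t)^{-\alpha})$, where $\widetilde W=\alpha^{-1}W$ on the block of $B_0$ and $\widetilde W=I$ on the zero block. For $t\in(kh,(k+1)h]$, formula \eqref{lin} gives
$$y(t)=v(t)+O\big((1+k)^{-\alpha}\big),\qquad v(t)=\sum_{j=0}^k\widetilde W(t-jh)J_j ,$$
because $\sum_{j\le k}(1+k-j)^{-\alpha}(1+j)^{-1-\gamma}=O((1+k)^{-\alpha})$. On this interval, $v$ solves a linear ordinary differential equation with constant coefficients independent of $k$. Therefore $\|v(t)\|\le C\|v((k+1)h)\|$. The right side is $O((1+k)^{-\alpha})$, by the last display at $t=(k+1)h$. This proves \eqref{decay}.
\end{proof}

Let $S$ be the $q\times q$ cyclic permutation matrix. The entry $(S^k)_{11}$ is $1$ if $q$ divides $k$, and $0$ otherwise.

\begin{theorem}\label{unit}
Assume $[H]$. Let $\alpha=1/q$, and let $B$ be hyperbolic and diagonalizable over $\C$. The following are equivalent.
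\begin{itemize}
\item[(i)] $[P]$ holds.
\item[(ii)] For every $h>0$, some real $\sigma$ makes $x^*$ Mittag-Leffler stable.
\item[(iii)] There are arbitrarily large $h$ for which some real $\sigma$ makes $x^*$ stable.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{barrier}. Assume (i). If $n_u=0$, take $\sigma=0$. Otherwise let $B_u$ be the real restriction of $B$ to its unstable spectral subspace. The unstable sector has opening $\pi/q$, so distinct unstable eigenvalues have disjoint orbits. By $[P]$ and diagonalizability, $B=(S\otimes B_u)\oplus B_s$ in a suitable real basis, for some real matrix $B_s$.

Let $U$ be the inclusion of the first $n_u$ coordinates, let $V$ be the projection onto them, and take $\sigma=UV$. The power series of $E$ gives
$$VE(t)U=\exp(tB_u^q),\qquad I+VHU=(I-zT)^{-1},\qquad T=\exp(hB_u^q).$$
Since $\det D=\det(I-zT)$, we get $\chi\equiv1$. So $G=HD(D+\sigma HD)^{-1}$ is holomorphic near every point of $\Omega$. Moreover,
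$$G=H-HU(I-zT)VH=O(|1-z|^{2\alpha-2})\qquad(z\uparrow1).$$
Lemma \ref{suff} now gives (ii).
\end{proof}

\begin{theorem}\label{rational}
Let $\alpha=p/q$ and $n=p+q-1$. Let $\rho>0$, $b=0$ and $0\in\operatorname{int}K$. There is a matrix $A$ such that $B=-\rho A$ has an unstable eigenvalue and, for every $h$ outside a discrete subset of $(0,\infty)$, some real $\sigma$ makes $x^*=0$ Mittag-Leffler stable. The stability is global if $K=\R^n$.
\end{theorem}
\begin{proof}
Put $\epsilon=-1$ if $4$ divides $p$, in which case $q$ is odd. Put $\epsilon=1$ otherwise. Choose $A$ so that $B=\epsilon S\oplus0_{p-1}$. The equation $\mu^p=\epsilon$ has a root with positive real part and no imaginary root. So $\epsilon S$ is hyperbolic and has an unstable eigenvalue. With $\zeta=1/z$ and $a_\mu=e^{\mu h}$, the power series gives
$$E_{11}(t)=\frac1p\sum_{\mu^p=\epsilon}e^{\mu t},\qquad
H_{11}=\frac1p\sum_{\mu^p=\epsilon}\frac{a_\mu}{\zeta-a_\mu}=\frac{g_1(\zeta)}{g_2(\zeta)},\qquad g_2(\zeta)=\prod_{\mu^p=\epsilon}(\zeta-a_\mu).$$
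Exclude the periods for which $h\im\mu\in\pi\Z$ for some nonreal root $\mu$. Then the $a_\mu$ are distinct, so the real polynomials $g_1$ and $g_2$ are coprime. There are therefore real polynomials $P,Q$, with $P$ monic of degree $p-1$ and $\deg Q\le p-1$, such that
$$Pg_2+Qg_1=\zeta^{2p-1}.$$

Let $\sigma$ be supported on the rows and columns belonging to the first neuron and the last $p-1$ neurons, with corresponding blocks $\sigma_{11},\sigma_{12},\sigma_{21},\sigma_{22}$. Using a companion matrix, choose these blocks so that
$$\det\big((\zeta-1)I+\sigma_{22}\big)=P,\qquad \sigma_{11}-\sigma_{12}\big((\zeta-1)I+\sigma_{22}\big)^{-1}\sigma_{21}=Q/P .$$
On the zero block, $H=(\zeta-1)^{-1}I$. A Schur complement then gives
\begin{equation}\label{dead}
\Delta=\frac{P+QH_{11}}{(\zeta-1)^{p-1}}=\frac1{(1-z)^{p-1}\prod_\mu(1-a_\mu z)} .
\end{equation}
Since $\det D=\prod_{\re\mu>0}(1-a_\mu z)$, the function $\chi$ has no zero in $\Omega$. So $G$ is holomorphic near every point of $\Omega$.

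It remains to bound $G$ at $1$. Put $\sigma'=\sigma+e_je_i^T$, and let $\Delta'$ be the corresponding determinant, so that $1+G_{ij}=\Delta'/\Delta$. If $H_0$ is the first $q\times q$ block of $H$, then
$$(1-z)^{p-1}\Delta'=\det\Big(\big(I\oplus(1-z)I\big)+\sigma'(0\oplus zI)+\sigma'(H_0\oplus0)\Big).$$
The first two terms are bounded. The last is $O(|1-z|^{\alpha-1})$ and has rank at most two, because at most two of the first $q$ columns of $\sigma'$ are nonzero. The determinant is therefore $O(|1-z|^{2\alpha-2})$. By \eqref{dead}, so is $G_{ij}$, and Lemma \ref{suff} applies.
\end{proof}

\begin{remark}
Corollary \ref{cor} and Theorem \ref{rational} give a dichotomy. Among equilibria that satisfy $[H]$ and have an unstable eigenvalue, one that can be stabilized at arbitrarily long periods exists if and only if $\alpha$ is rational.
\end{remark}

We finally compute the critical period when $B$ is a positive multiple of $I$. With $\nu$ as in Lemma \ref{ML}, define
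$$\Psi(\theta)=\alpha\cosh^2(\theta/2)\int_0^\infty\sech^2(r\theta/2)\,d\nu(r).$$

\begin{theorem}\label{exact}
The equation $\Psi(\theta)=1$ has a unique positive root $\theta_\alpha$. Assume $[H]$ with $B=\lambda I$ and $\lambda>0$.
\begin{itemize}
\item[(i)] If $\lambda^{1/\alpha}h<\theta_\alpha$, then some positive multiple $\sigma$ of $I$ makes $x^*$ Mittag-Leffler stable.
\item[(ii)] If $\lambda^{1/\alpha}h>\theta_\alpha$, then no matrix $\sigma$ makes $x^*$ stable.
\end{itemize}
\end{theorem}
\begin{proof}
Step 1. The root is unique. We have $\Psi(0)=1-\alpha$, and the interval $0<r<1/2$ alone shows that $\Psi(\theta)\to\infty$. Define $\psi$ on $[0,1]$ by $\psi(0)=0$ and $\psi(\sech^2x)=x\tanh x\,\sech^2x$. Then
$$\psi(1-v)=(1-v)\sqrt v\,\operatorname{artanh}\sqrt v=v-\sum_{k\ge2}\frac{2v^k}{(2k-3)(2k-1)},$$
so $\psi$ is strictly concave. Put $p_r=\sech^2(r\theta/2)$. At a root of $\Psi=1$ we have $\alpha\int p_r\,d\nu=p_1$, and differentiation gives
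$$\theta\Psi'(\theta)=\frac2{p_1}\Big(\psi(p_1)-\alpha\int\psi(p_r)\,d\nu(r)\Big).$$
The measure $\alpha\nu$ has mass $1-\alpha$. Complete it to a probability measure by adding mass $\alpha$ at $r=\infty$, where $p_r=0$. Jensen's inequality shows that $\Psi'(\theta)>0$. Hence there is exactly one root, with $\Psi<1$ to its left and $\Psi>1$ to its right.

Step 2. We pass to a half-plane. Put $\theta=\lambda^{1/\alpha}h$ and $\tau=\tanh(\theta/2)$, and regard $H$ as a scalar. The substitution $z=(1-s)/(1+s)$ maps $\re s>0$ onto the unit disc. For real $r$ and $x=\tanh(r\theta/2)$,
$$\frac{e^{r\theta}z}{1-e^{r\theta}z}=-\frac{1+x}2+\frac{1-x^2}{2(s-x)} .$$
Lemma \ref{ML}(ii) therefore gives, with a real constant $c_0$,
\begin{equation}\label{half}
H=c_0+\frac{c_1}{s-\tau}-\Theta(s),\qquad c_1=\frac{1-\tau^2}{2\alpha},\qquad \Theta(s)=\int_0^1\frac{d\eta(x)}{s+x}.
\end{equation}
Here $\eta$ is the image of $\frac12\sech^2(r\theta/2)\,d\nu(r)$ under $x=\tanh(r\theta/2)$. Its mass is $c_1\Psi(\theta)$.

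Step 3. Proof of (i). Let $\Psi(\theta)<1$. The integral $\int(a+\tau)^2(a-x)^{-2}d\eta(x)$ tends to $c_1\Psi(\theta)<c_1$ as $a\to\infty$. It tends to infinity as $a\downarrow1$, since $\int(1-x)^{-2}d\eta=\frac12\int e^{r\theta}d\nu=\infty$. Choose $a>1$ for which it equals $c_1$. Let $F(s)$ be the right side of \eqref{half} minus its value at $s=-a$. Then
$$F(s)=(s+a)\left[\frac{c_1}{(a+\tau)(s-\tau)}-\int\frac{d\eta(x)}{(a-x)(s+x)}\right]
=\frac{(s+a)^2}{s-\tau}\int\frac{(x+\tau)\,d\eta(x)}{(a-x)^2(s+x)} .$$
The last integral has positive real part for $\re s\ge0$, $s\ne0$. So $F$ has no zero there, and it has a finite nonzero limit at infinity. Also $F(1)>0$, and $H=F-F(1)$ because $H$ vanishes at $z=0$. With $\sigma=F(1)^{-1}I$ we obtain $G=F(1)-F(1)^2/F$. This is holomorphic near every point of $\Omega$, and it is bounded at $z=1$ by \eqref{local}. Lemma \ref{suff} proves (i).

Step 4. Proof of (ii). Let $\Psi(\theta)>1$. The function $\chi$ is the product of the factors $(1-e^\theta z)(1+\varsigma H)$ over the eigenvalues $\varsigma$ of $\sigma$. If $\varsigma=0$, the factor vanishes at $z=e^{-\theta}$. By Lemma \ref{char}, it therefore suffices to show that $H$ takes every complex value in the disc. Equivalently, for each $c\in\C$ we must solve
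\begin{equation}\label{value}
c_1=(s-\tau)\big(c+\Theta(s)\big),\qquad\re s>0 .
\end{equation}
By conjugation we may assume that $\im c\le0$. For $\varepsilon>0$, the map
$$s\mapsto\tau+i\varepsilon+\frac{c_1}{c-i\varepsilon+\Theta(s)}$$
sends the half-disc $\{\im s\ge\varepsilon,\ |s-\tau-i\varepsilon|\le c_1/\varepsilon\}$ continuously into itself. By Brouwer's theorem it has a fixed point $s_\varepsilon$. Taking imaginary parts in $c_1/(s_\varepsilon-\tau-i\varepsilon)=c-i\varepsilon+\Theta(s_\varepsilon)$ gives
\begin{equation}\label{imag}
c_1\ge\int\frac{|s_\varepsilon-\tau-i\varepsilon|^2}{|s_\varepsilon+x|^2}\,d\eta(x).
\end{equation}
Let $s\in\C\cup\{\infty\}$ be a limit point of $s_\varepsilon$ as $\varepsilon\to0$. If $s=\infty$, then \eqref{imag} gives $\Psi(\theta)\le1$, which is false. If $s$ is finite and $\re s\le0$, then Fatou's lemma gives
$$c_1\ge\int\frac{|s|^2+\tau^2}{|s|^2+x^2}\,d\eta(x)=g(v_1),\qquad
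g(v)=\int\frac{d\eta(x)}{1+v(x^2-\tau^2)},\qquad v_1=\frac1{|s|^2+\tau^2}>0 .$$
The function $g$ is convex on $[v_0,v_1]$, where $v_0=-1/(1-\tau^2)<0$. Furthermore,
$$g(v_0)=(1-\tau^2)\int\frac{d\eta(x)}{1-x^2}=(1-\alpha)c_1<c_1 .$$
Hence $c_1\Psi(\theta)=g(0)\le c_1$, which is again false. So $\re s>0$, and the fixed point equation converges to \eqref{value}.
\end{proof}

\begin{remark}
Let $L>1$. Theorem \ref{short} stabilizes every network with $\|I-\rho A\|\le L$ when $h^\alpha<\Gamma(1+\alpha)/(2L+2)$. Now take $-\rho A=(L-1)I$, $b=0$ and $x^*=0\in\operatorname{int}K$ in Theorem \ref{exact}. It follows that no extension of the criteria of \cite{LWH} to this whole class can admit a period with $h^\alpha>\theta_\alpha^\alpha/(L-1)$, whatever condition it imposes on $\sigma$. For $L\ge2$, the two bounds differ by a factor that is bounded in terms of $\alpha$ alone.
\end{remark}

\section{Numerical examples}

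Both examples use box constraints and $\alpha=1/2$.

\begin{example}\label{ex1}
Let $K=[-2,2]$, $\rho=0.1$, $A=-10$, $b=0$ and $x^*=0$. Then $B=1$ and
$$\Psi(\theta)=\frac{\cosh^2(\theta/2)}\pi\int_0^\infty\frac{\sech^2(\theta v^2/2)}{1+v^2}\,dv .$$
We have $\Psi(1.7)\le\frac12\cosh^2(0.85)<1$ and $\Psi(4)\ge\pi^{-1}\cosh^2(2)\sech^2(\frac12)\arctan\frac12>1.6$. Thus $1.7<\theta_{1/2}<4$; a rough quadrature suggests $\theta_{1/2}\approx2.8$. By Theorem \ref{exact}, the equilibrium is unstable for every gain when $h\ge4$. This includes $\sigma=1$, which returns the state exactly to the equilibrium at every impulse.
\end{example}

\begin{example}
Let $K=[0,2]\times[-2,2]$, $A=\diag(1,-10)$, $b=(1,0)^T$ and $x^*=0$. The first constraint is active, and $[H]$ holds with $\Pi=\diag(0,1)$. Hence $B=\diag(-1,10\rho)$, where the eigenvalue $-1$ comes from the active constraint.

For $\rho=0.1$, condition $[P]$ holds, so every period is possible by Theorem \ref{unit}. In the coordinates $y_1+y_2$ and $y_2-y_1$ we have $B=S$, and the proof starts from the gain $\diag(1,0)$. By \eqref{local}, the entry $G_{22}\sim(e^h-1)/(hw)$ has the largest pole order, while $G_{12}$ and $G_{21}$ have order $1/2$ and $G_{11}$ is bounded. A single step \eqref{pivot} makes $G$ bounded. Thus, for each $h>0$ and all sufficiently small $\delta>0$, the matrix
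$$\sigma=\frac12\begin{pmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{pmatrix}$$
makes $x^*$ Mittag-Leffler stable. The complete reset $\sigma=I$ fails for $h\ge4$, by Example \ref{ex1}. If $\rho$ is changed to any other positive value, or $\alpha$ to any other value in $(0,1)$, then $[P]$ fails. By Theorem \ref{barrier}, no matrix then works for large $h$.
\end{example}

\section{Conclusions}

We have examined whether periodic impulses with a constant matrix can replace the contraction hypothesis in \cite{LWH}. For short periods they can, for every constraint set. At equilibria where the projection is locally affine, we proved that (i) all long periods are impossible unless the polygon condition holds; (ii) unstable networks that escape this obstruction exist exactly at the rational orders; (iii) the polygon condition is also sufficient when $\alpha=1/q$ and the linearization is diagonalizable and hyperbolic; and (iv) the critical period for $B=\lambda I$ with $\lambda>0$ is $\theta_\alpha\lambda^{-1/\alpha}$.

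The stability obtained in (ii)--(iv) is local, unless $K$ is an affine subspace. We have not characterized the networks that can be stabilized at long periods when $\alpha=p/q$ with $p\ge2$, or when $\alpha=1/q$ and $B$ is not diagonalizable or not hyperbolic. In those cases we have proved only that the polygon condition is necessary. Aperiodic schedules and gains that vary with $k$ also remain to be studied.

\end{document}
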